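# STRONG CONVERGENCE FOR SPLIT COMMON FIXED POINT PROBLEMS IN BANACH SPACES: OPIAL'S PROPERTY AND THE SPACES $\ell^p$ AND $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu proved strong convergence to the minimum-norm solution of the split common fixed point problem for demicontractive mappings in Hilbert spaces. With a different algorithm, we reach the same conclusion in uniformly convex and uniformly smooth Banach spaces, provided that the domain and the linear operator have the Opial property. The mappings may be demicontractive in the usual Banach space sense or quasi-nonexpansive in norm. Their constants need not be known, and demiclosedness is weakened to closedness. Each step approximately solves an auxiliary problem, which is in general nonconvex. We also classify the pairs of spaces $\ell^p$ and $L^p$, $1<p<\infty$, identifying $L^2$ with $\ell^2$. A strongly convergent deterministic method that uses only values of the mappings exists for every bounded linear operator exactly for the pairs $(\ell^s,\ell^q)$ and the pairs $(\ell^s,L^q)$ with $s>2$. For all other pairs even weak convergence is unattainable, already for nonexpansive mappings.

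2020 *Mathematics Subject Classification.* 47H09, 47J25, 46B20, 65J15.

*Key words and phrases.* Demicontractive mappings, split common fixed point problems, strong convergence, Opial property, Banach spaces.

## 1. Introduction

Throughout, $X$, $X_1$, $X_2$ and $E$ are real Banach spaces that are uniformly convex and uniformly smooth. We write $\langle\cdot,\cdot\rangle$ for the duality pairing, $J$ for the normalized duality mapping, $I$ for the identity and $F(S)$ for the fixed point set of $S$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. The exponents $p,q,r,s$ lie in $(1,\infty)$, $p'$ is conjugate to $p$, and $L^p=L^p[0,1]$.

Given a bounded linear operator $A:X_1\to X_2$ and mappings $S:X_1\to X_1$ and $T:X_2\to X_2$, the *split common fixed point problem* (SCFPP) asks for a point of

$$\Omega:=\{x\in F(S):Ax\in F(T)\}.\tag{1.1}$$

Censor and Segal [4] introduced it as an extension of the split feasibility problem of Censor and Elfving [3]. We shall work with the following classes of mappings.

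**Definition 1.1.** A mapping $S:X\to X$ with $F(S)\ne\emptyset$ is called

(a) *quasi-nonexpansive* if $\|Sx-z\|\le\|x-z\|$ for all $x\in X$ and $z\in F(S)$;

(b) *demicontractive* (see [2]) if there is $\lambda>0$ such that

$$\langle x-Sx,J(x-z)\rangle\ge\lambda\|x-Sx\|^2,\qquad x\in X,\ z\in F(S);$$

(c) *demicontractive in the wide sense* if for all $z\in F(S)$ and $R,\varepsilon>0$ there is $\delta>0$ such that

$$\langle x-Sx,J(x-z)\rangle\ge\delta\|x-Sx\|\quad\text{whenever }\|x-z\|\le R\text{ and }\|x-Sx\|\ge\varepsilon.$$

Class (c) contains (a) and (b), by Lemma 2.3. In a Hilbert space, (b) is the inequality $\|Sx-z\|^2\le\|x-z\|^2+k\|x-Sx\|^2$ with $k=1-2\lambda$, and $S$ is then called $k$-demicontractive.

We say that $I-S$ is *closed at* $0$ if $x_n\to x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$. It is *demiclosed at* $0$ if this holds with $x_n\rightharpoonup x$ in place of $x_n\to x$. Closedness follows from demiclosedness, and also from continuity of $S$.

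For demicontractive mappings in Hilbert spaces, Moudafi [12] obtained a weakly convergent method. Shehu [17] then considered

$$y_n=x_n+\gamma A^*(T-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n-\beta_n)y_n+\beta_nSy_n.\tag{1.2}$$

He assumed that $S$ and $T$ are $k_1$- and $k_2$-demicontractive, that $I-S$ and $I-T$ are demiclosed at $0$, and that $\Omega\neq\emptyset$. For suitable parameters, which depend on $k_1$, $k_2$ and $\|A\|$, he proved that $\{x_n\}$ converges strongly to the point of least norm in $\Omega$ [17, Theorem 3.1].

Within Hilbert spaces there are several refinements. Step sizes independent of $\|A\|$ are used by Cui and Wang [6] and by Kitkuan et al. [9]. Sulaver [19] allows the relaxation parameters to vanish. For one quasi-nonexpansive mapping, Bauschke, Chen and Wang [1] showed that closedness at $0$ suffices for a relative of the shrinking projection method of [21].

In Banach spaces the problem has mainly been studied for other classes of mappings. Shehu, Iyiola and Enyi [18] use Bregman distances. Takahashi [20] uses *demimetric* mappings, for which $\langle x-z,J(x-Sx)\rangle\ge\lambda\|x-Sx\|^2$. Such conditions are affine in $z$, so every value of $S$ gives a half-space containing $F(S)$. They exclude very simple nonexpansive mappings.

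**Example 1.2.** In $\ell^p$, $p\ne2$, let $d=e_1+2e_2$ and $Sx=\langle x,Jd\rangle d/\|d\|^2$. This is a linear projection of norm one. For $x=2^{p-1}e_1-e_2$ we have $Sx=0$ and $\langle d,Jx\rangle\ne0$. Hence $\langle x-td,J(x-Sx)\rangle<0$ for some real $t$, and $S$ is not demimetric.

For a single nonexpansive mapping, Halpern's iteration with suitable parameters converges strongly to a fixed point in every uniformly smooth space [15]. Matsushita and Takahashi [10] approximate the nearest fixed point, but they use convex hulls of entire sets of approximate fixed points, which cannot be formed from finitely many values of the mapping.

Our purpose is to determine how far the conclusion of Shehu's theorem extends beyond Hilbert spaces when the mappings are those of Definition 1.1 and, as in (1.2), only their values are available. Theorem 3.1 gives strong convergence under an Opial condition. Theorem 3.2 gives situations in which this condition fails and no deterministic method converges, even weakly. Together they decide for which classical spaces a convergent method exists for every $A$:

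| | $X_2=\ell^q$ | $X_2=L^q$, $q\ne2$ |
|---|---|---|
| $X_1=\ell^s$, $s>2$ | yes | yes |
| $X_1=\ell^s$, $s\le2$ | yes | no |
| $X_1=L^s$, $s\ne2$ | no | no |

## 2. Preliminaries

The mapping $J$ is homogeneous, odd and uniformly continuous on bounded sets. It is the derivative of $\frac12\|\cdot\|^2$, so

$$\langle h,Jx\rangle\le\tfrac12\|x+h\|^2-\tfrac12\|x\|^2\le\langle h,J(x+h)\rangle.\tag{2.1}$$

By [22], for each $R>0$ there is a continuous, strictly increasing function $\omega_R$ with $\omega_R(0)=0$ such that

$$\Big\|\frac{x+y}2\Big\|^2\le\tfrac12\|x\|^2+\tfrac12\|y\|^2-\omega_R(\|x-y\|),\qquad\|x\|,\|y\|\le R.\tag{2.2}$$

**Definition 2.1.** A bounded linear operator $A:X_1\to X_2$ has the *Opial property* if $x_n\rightharpoonup0$ implies

$$\limsup_n\|Ax_n\|\le\limsup_n\|Ax_n-y\|\quad\text{for all }y\in X_2.$$

A space has the Opial property if its identity operator does.

Hilbert spaces and the spaces $\ell^p$ have this property, while $L^p$ does not when $p\ne2$ [14].

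**Lemma 2.2.** *The operator $A$ has the Opial property in each of the following cases:*

(i) *$X_2$ has the Opial property;*

(ii) *$A$ is compact;*

(iii) *$X_1=\ell^s$ with $s>2$, and $X_2=L^q$.*

*Proof.* Cases (i) and (ii) are immediate. For (iii) we begin with a classical argument of Pitt type (cf. [16]). Let $x_n\rightharpoonup0$ and $y_n=Ax_n$, and suppose that $\|y_n\|_1\ge c>0$ along a subsequence. A further subsequence of $\{x_n\}$ is a summable perturbation of a bounded sequence with disjoint supports. After relabelling, $\|\sum_{n\le N}\pm y_n\|_1\le CN^{1/s}$ for all signs. By Khintchine's inequality, the average of the left side over the signs is at least

$$c_0\int_0^1\Big(\sum_{n\le N}y_n^2\Big)^{1/2}\ge c_0\Big(\sum_{n\le N}\|y_n\|_1^2\Big)^{1/2}\ge c_0c\sqrt N,$$

where $c_0>0$ is absolute. This contradicts $s>2$.

Hence $y_n\to0$ in measure. The functions $h_n=|y_n|^{q-1}\operatorname{sgn}y_n$ are bounded in $L^{q'}$ and tend to $0$ in measure, so $h_n\rightharpoonup0$. The assertion now follows from the convexity inequality $\|y_n-y\|_q^q\ge\|y_n\|_q^q-q\int yh_n$. □

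**Lemma 2.3.** *Demicontractive mappings and quasi-nonexpansive mappings are demicontractive in the wide sense. If $S$ is demicontractive in the wide sense and $I-S$ is closed at $0$, then $F(S)$ is closed and convex, and*

$$\langle a-Sa,J(z-a)\rangle\le0,\qquad a\in X,\ z\in F(S).\tag{2.3}$$

*Proof.* For a demicontractive mapping take $\delta=\lambda\varepsilon$. Let $S$ be quasi-nonexpansive, let $z\in F(S)$ and $\|x-z\|\le R$, and suppose that $h=x-Sx$ has norm at least $\varepsilon$. By (2.1) and (2.2),

$$\|x-z\|^2-\langle h,J(x-z)\rangle\le\|x-z-h/2\|^2\le\|x-z\|^2-\omega_R(\varepsilon).$$

As $\|h\|\le2R$, we may take $\delta=\omega_R(\varepsilon)/(2R)$.

Definition 1.1(c) gives (2.3), with strict inequality if $Sa\ne a$. Let $a=(1-t)z_1+tz_2$ with $z_1,z_2\in F(S)$ and $0<t<1$. Then $(1-t)J(z_1-a)+tJ(z_2-a)=0$, so (2.3) cannot be strict for both $z_1$ and $z_2$. Thus $Sa=a$. Finally, $F(S)$ is closed because $I-S$ is closed at $0$. □

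We next recall the asymptotic centre technique (cf. [7]). Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded sequence $\{x_n\}$ in $X$, put

$$\psi(x)=\lim_{\mathcal U}\tfrac12\|x-x_n\|^2,\qquad L(x)=\text{weak-}\lim_{\mathcal U}J(x-x_n).$$

**Lemma 2.4.** *The function $\psi$ is convex, coercive and differentiable, and its derivative $L$ is norm continuous. It has a unique minimizer $c$, called the centre of $\{x_n\}$, and every minimizing sequence converges strongly to $c$.*

*Proof.* Convexity and coercivity are clear. The map $L$ is norm continuous because $J$ is uniformly continuous on bounded sets. From (2.1),

$$\langle h,L(x)\rangle\le\psi(x+h)-\psi(x)\le\langle h,L(x+h)\rangle,$$

so $\psi'=L$. A minimizer $c$ exists by reflexivity. For $x$ in a bounded set, (2.2) and $\psi(c)\le\psi((x+c)/2)$ give $\omega_R(\|x-c\|)\le\psi(x)-\psi(c)$ with a fixed $R$. The remaining assertions follow. □

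The following lemma takes the place of the demiclosedness principle. It is a converse to (2.3), in the spirit of Minty's lemma [11].

**Lemma 2.5.** *Let $S:X\to X$ be demicontractive in the wide sense, with $I-S$ closed at $0$. Let $D\subset X$ be a set whose closure $Y$ is a linear subspace containing $S(D)$. Let $\{x_n\}$ be a bounded sequence whose centre $c$ lies in $Y$. If*

$$\limsup_n\langle a-Sa,J(x_n-a)\rangle\le0\quad\text{for every }a\in D,\tag{2.4}$$

*then $c\in F(S)$.*

*Proof.* Fix $z\in F(S)$. For $t>0$, let $c_t$ minimize $\psi+\frac t2\|\cdot-z\|^2$ over $Y$. The derivative $L_t(x)=L(x)+tJ(x-z)$ of this function is norm continuous, and $L_t(c_t)$ vanishes on $Y$.

Choose $a_j\in D$ with $a_j\to c_t$, and put $h_j=a_j-Sa_j\in Y$. By (2.4), $\langle h_j,L(a_j)\rangle\ge0$. Therefore

$$t\langle h_j,J(a_j-z)\rangle\le\langle h_j,L_t(a_j)\rangle=\langle h_j,L_t(a_j)-L_t(c_t)\rangle\le\|h_j\|\,\|L_t(a_j)-L_t(c_t)\|.$$

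If $\|h_j\|\ge\varepsilon>0$ for infinitely many $j$, then Definition 1.1(c) gives $t\delta\le\|L_t(a_j)-L_t(c_t)\|$ for these $j$, contrary to continuity. Hence $h_j\to0$, and closedness yields $c_t\in F(S)$.

Since $c\in Y$, we have $\psi(c_t)\le\psi(c)+\frac t2\|c-z\|^2$. By Lemma 2.4, $c_t\to c$ as $t\to0$. As $F(S)$ is closed, $c\in F(S)$. □

**Lemma 2.6** (Xu [23]). *Let $t_n\ge0$ and $t_{n+1}\le(1-\alpha_n)t_n+\alpha_n\sigma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\limsup\sigma_n\le0$. Then $t_n\to0$.*

## 3. Main results

At step $n$ our algorithm evaluates $S$ at a sample point $a_n\in X_1$ and $T$ at a sample point $b_n\in X_2$. These values define the functions

$$f_i(x)=\langle a_i-Sa_i,J(x-a_i)\rangle,\qquad g_i(x)=\langle b_i-Tb_i,J(Ax-b_i)\rangle$$

and the sets $K_n=\{x\in X_1:f_i(x)\le0,\ g_i(x)\le0\text{ for }i\le n\}$. Fix positive numbers $\varepsilon_n\to0$. If $K_n=\emptyset$, the algorithm stops. Otherwise it chooses any $x_n$ with

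$$\max_{i\le n}\{f_i(x_n),g_i(x_n)\}\le\varepsilon_n,\qquad\|x_n\|\le\inf_{x\in K_n}\|x\|+\varepsilon_n.\tag{3.1}$$

The sample points are subject to the following condition.

**(S)** The closure $Y_1$ of $\{a_i\}$ is a linear subspace containing all $x_n$ and all $Sa_i$. The closure $Y_2$ of $\{b_i\}$ is a linear subspace containing all $Ax_n$ and all $Tb_i$.

In separable spaces any two dense sequences, fixed in advance, satisfy (S). In general, let $w_1,w_2,\dots$ be the list $x_1,Sa_1,x_2,Sa_2,\dots$. Enumerate the finitely supported rational sequences as $c^{(1)},c^{(2)},\dots$, inserting zero sequences so that $c^{(n)}_m=0$ for $m>2n-2$. Then $a_n=\sum_mc^{(n)}_mw_m$ is available at step $n$, and $\{a_n\}$ is the rational span of the list. Defining $b_n$ in the same way from $Ax_1,Tb_1,Ax_2,Tb_2,\dots$ gives (S).

**Theorem 3.1.** *Let $X_1$ and $X_2$ be uniformly convex and uniformly smooth, and let $A:X_1\to X_2$ be bounded and linear. Assume that $X_1$ and $A$ have the Opial property. Let $S$ and $T$ be demicontractive in the wide sense, with $I-S$ and $I-T$ closed at $0$. Let $\{x_n\}$ be generated by (3.1), with sample points satisfying* (S).

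(i) *If $\Omega\ne\emptyset$, then the algorithm never stops, and $\{x_n\}$ converges strongly to the unique point $x^\dagger$ of least norm in $\Omega$.*

(ii) *If $\Omega=\emptyset$, then either the algorithm stops or $\|x_n\|\to\infty$.*

*Proof.* Suppose that the algorithm does not stop. By (3.1),

$$\limsup_nf_i(x_n)\le0,\qquad\limsup_ng_i(x_n)\le0\qquad\text{for every }i.\tag{3.2}$$

We first show that $x_{n_j}\rightharpoonup\bar x$ implies $\bar x\in\Omega$. Closed subspaces are weakly closed, so $\bar x\in Y_1$ and $A\bar x\in Y_2$.

Given $y\in X_2$, choose a subsequence along which $\|Ax_{n_j}-A\bar x\|$ and $\|Ax_{n_j}-y\|$ both converge to their $\mathcal U$-limits in $j$. The Opial property of $A$, applied to this subsequence of $\{x_{n_j}-\bar x\}$, gives

$$\lim_{\mathcal U}\|Ax_{n_j}-A\bar x\|\le\lim_{\mathcal U}\|Ax_{n_j}-y\|.$$

Thus $A\bar x$ is the centre of $\{Ax_{n_j}\}$. In the same way, $\bar x$ is the centre of $\{x_{n_j}\}$. By (3.2) and (S), Lemma 2.5 applies to $S$ with $D=\{a_i\}$ and to $T$ with $D=\{b_i\}$. It gives $\bar x\in F(S)$ and $A\bar x\in F(T)$, as claimed.

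If $\Omega=\emptyset$, reflexivity now shows that $\{x_n\}$ has no bounded subsequence. This proves (ii).

Let $\Omega\neq\emptyset$. By Lemma 2.3, $\Omega$ is closed and convex, so $x^\dagger$ exists and is unique. By (2.3), $\Omega\subset K_n$ for every $n$. Hence the algorithm never stops, and

$$\limsup_n\|x_n\|\le\|x^\dagger\|.\tag{3.3}$$

Every weak subsequential limit of the bounded sequence $\{x_n\}$ lies in $\Omega$ and has norm at most $\|x^\dagger\|$, so it equals $x^\dagger$. Therefore $x_n\rightharpoonup x^\dagger$, and (3.3) gives $\|x_n\|\to\|x^\dagger\|$. By uniform convexity, $x_n\to x^\dagger$. □

The proof of convergence used only (S), (3.2) and (3.3). We shall need this observation in Section 4.

We now show that neither Opial assumption can be omitted, whatever algorithm is used. Fix $X_1$, $X_2$ and $A$. A *method* is a deterministic rule which, at step $n$, selects $a_n\in X_1$ and $b_n\in X_2$, receives the answers $Sa_n$ and $Tb_n$, and returns a point $x_n\in X_1$. Each choice may be an arbitrary function of the answers already received. In particular, a method has unlimited use of $A$, $A^*$ and the duality mappings. Any deterministic scheme that accesses $S$ and $T$ through finitely many values per iteration is a method, if it repeats its latest iterate between evaluations.

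**Theorem 3.2.** *Assume one of the following:*

(a) *$X_1=\ell^r(E)$, where $E$ fails the Opial property, and $X_2$ is infinite-dimensional;*

(b) *$X_1=\ell^s$ with $s\le2$, and $X_2=L^q$ with $q\ne2$.*

*Then there is a bounded linear operator $A:X_1\to X_2$ with the following property. For every method there are nonexpansive mappings $S$ and $T$, with $\Omega\ne\emptyset$, for which $\{x_n\}$ is unbounded or has no weak cluster point in $\Omega$. In case* (a), *$S$ can be taken to be a linear projection of norm one and $T$ to be constant.*

*Proof.* In each case we construct a family $\mathcal G$ of nonexpansive self-mappings of a space $E$, all fixing $0$, such that

**(G1)** for every finite set $W\subset E$, some $G\in\mathcal G$ vanishes on $W$.

A *configuration* is a sequence $(G_i)_{i\ge1}$ whose terms belong to $\mathcal G$, except for at most one term, which is the zero mapping. We fix $A$ and associate mappings $S,T$ with each configuration so that

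**(G2)** $\Omega\ne\emptyset$, and if $G_i=0$ then every point of $\Omega$ has norm at least $2^i$.

*Case* (a). Since $E$ fails the Opial property, it contains a weakly null sequence whose centre $c$ is not $0$. Subtracting $c$, we obtain a sequence $d_n\rightharpoonup-c$ with centre $0$. Put $M=\sup\|d_n\|$, and choose $\varphi\in E^*$ with $\|\varphi\|=1$ and $\varphi(-c)=\|c\|$. Let $\mathcal G$ consist of the linear projections of norm one whose range contains a vector $w$ with

$$\varphi(w)=1,\qquad\|w\|\le2M/\|c\|.\tag{3.4}$$

To check (G1), let $V=\operatorname{span}W$ and let $v_n$ be the point of $V$ nearest to $d_n$. The bounded sequence $\{v_n\}$ has a norm limit $v$ along $\mathcal U$, and

$$\lim_{\mathcal U}\|d_n-v\|=\lim_{\mathcal U}\|d_n-v_n\|\le\lim_{\mathcal U}\|d_n\|.$$

Uniqueness of the centre forces $v=0$. So for some $n$, the vector $d=d_n-v_n$ satisfies $\varphi(d)\ge\|c\|/2$ and $\|d\|\le M$. Since $v_n$ is a nearest point, $Jd$ vanishes on $V$. Hence $Gx=\langle x,Jd\rangle d/\|d\|^2$ belongs to $\mathcal G$ and vanishes on $W$.

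Group the coordinates of $x\in\ell^r(E)$ in pairs, $x=(u_i,v_i)_{i\ge1}$, and take a normalized basic sequence $\{y_i\}$ in $X_2$. Define

$$Ax=\sum_i2^{-i}\big(4^{-i}\varphi(u_i)+\varphi(v_i)\big)y_i,\qquad T\equiv\sum_i4^{-i}y_i,\qquad Sx=(u_i,G_iv_i)_{i\ge1}.$$

Then $x\in\Omega$ if and only if

$$G_iv_i=v_i,\qquad4^{-i}\varphi(u_i)+\varphi(v_i)=2^{-i}\qquad\text{for all }i.$$

If $G_i\in\mathcal G$, the $i$-th pair of equations is solved by $u_i=0$ and $v_i=2^{-i}w$, with $w$ in the range of $G_i$ as in (3.4). If $G_i=0$, it is equivalent to $v_i=0$ and $\varphi(u_i)=2^i$. This happens for at most one index, so (G2) holds.

*Case* (b). Let $E=L^q$. Splitting $[0,1]$ into countably many intervals identifies $X_2$ isometrically with $\ell^q(E)$. We use a variant of Opial's example [14].

Let $d_1,d_2,\dots$ be independent random variables on $[0,1]$ that equal $2\kappa$ with probability $\theta=(1+2^{q-1})^{-1}$ and $-\kappa$ otherwise. Choose $\kappa>0$ so that $\|d_n\|_q=1$. Their mean is $m=\kappa\theta(2-2^{q-1})\ne0$. The functions $Jd_n=|d_n|^{q-1}\operatorname{sgn}d_n$ are independent, uniformly bounded and of mean zero, so $Jd_n\rightharpoonup0$. By Lemma 2.4, the centre of $\{d_n\}$ is $0$, that is,

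$$\lim_{\mathcal U}\|x-d_n\|>1\qquad\text{for all }x\ne0.\tag{3.5}$$

Let $\mathcal G$ consist of the mappings

$$G^{(n)}x=\max\{1-\|x-d_n\|,0\}\,d_n,\qquad n\ge1.$$

Each $G^{(n)}$ is nonexpansive and fixes every point of the segment $[0,d_n]$. Property (G1) follows from (3.5).

For $t=(t_0,t_1,\dots)\in\ell^s$, put $Bt=t_0m+\sum_{n\ge1}t_n(d_n-m)$. The operator $B:\ell^s\to L^q$ is bounded, by the Marcinkiewicz–Zygmund inequality and $\|t\|_2\le\|t\|_s$. Moreover,

$$\int_0^1Bt=mt_0,\qquad B(e_0+e_n)=d_n.$$

Relabel the coordinates of $x\in X_1$ as $x=(\sigma_i,t^i)_{i\ge1}$, with $\sigma_i\in\mathbb R$ and $t^i\in\ell^s$. Define

$$Ax=(2^{-i}Bt^i)_{i\ge1},\qquad T(y_i)_{i\ge1}=(G_iy_i)_{i\ge1}.$$

In the plane with the $\ell^s$-norm, let $z_i=(0,2^{-i})$, and let $\Pi_i$ be a linear projection of norm one onto the line $4^{-i}\sigma+t_0=0$. Let $S$ act on each pair $(\sigma_i,t^i_0)$ by $z\mapsto z_i+\Pi_i(z-z_i)$ and leave the other coordinates unchanged. Then $S$ and $T$ are well defined and nonexpansive, and

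$$F(S)=\{x:4^{-i}\sigma_i+t_0^i=2^{-i}\text{ for all }i\}.$$

If $G_i=G^{(n)}$, the $i$-th constraints are satisfied by $\sigma_i=0$ and $t^i=2^{-i}(e_0+e_n)$. If $G_i=0$, they force $Bt^i=0$, hence $t_0^i=0$ and $\sigma_i=2^i$, and they are satisfied by $(\sigma_i,t^i)=(2^i,0)$. This proves (G2).

*Choice of the configuration.* We use a resisting oracle [13] together with a diagonal argument, as in lower bounds for the solvability complexity index [8]. In both cases, the answer to a query depends on $G_i$ only through its value at one component of the query.

Run the given method, starting with all indices unassigned. Answer each query using $G_i$ for the assigned indices and the zero mapping for the others. To *assign* $i$ means to choose, by (G1), a mapping $G_i\in\mathcal G$ that vanishes at the relevant components of all previous queries. Assignments therefore preserve all previous answers.

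When $x_n$ has been returned, let $i(n)$ be the least unassigned index. If $\|x_n\|>2^{i(n)-1}$, assign $i(n)$. Otherwise assign the second least unassigned index.

If the first alternative occurs infinitely often, then $i(n)\to\infty$. Every index is eventually assigned, and $\{x_n\}$ is unbounded.

If it occurs only finitely often, then $i(n)$ is eventually equal to some $i$, and every other index is eventually assigned. Put $G_i=0$. We have $\|x_n\|\le2^{i-1}$ for large $n$, so by (G2) no weak cluster point of $\{x_n\}$ lies in $\Omega$.

In either event we have obtained a configuration whose mappings give exactly the answers supplied. Thus $\{x_n\}$ is the output of the method for these mappings, and $\Omega\neq\emptyset$ by (G2). □

**Corollary 3.3.** *Let each of $X_1$ and $X_2$ be a space $\ell^p$, or a space $L^p$ with $p\ne2$. The following are equivalent.*

(i) *For every bounded linear $A$, some method converges strongly to $x^\dagger$ whenever $S$ and $T$ are as in Theorem 3.1 and $\Omega\ne\emptyset$.*

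(ii) *For every bounded linear $A$, some method converges weakly to a point of $\Omega$ whenever $S$ and $T$ are nonexpansive and $\Omega\ne\emptyset$.*

(iii) *$X_1=\ell^s$ for some $s$, and either $s>2$ or $X_2=\ell^q$ for some $q$.*

*Proof.* Theorem 3.1 and Lemma 2.2 show that (iii) implies (i). Lemma 2.3 shows that (i) implies (ii). Suppose that (iii) fails. If $X_1=L^s$ with $s\ne2$, then $X_1$ is isometric to $\ell^s(L^s)$, and Theorem 3.2(a) applies. Otherwise Theorem 3.2(b) applies. In both cases (ii) fails. □

In Hilbert spaces, the Fejér inequalities behind (1.2) lead to bounds on the number of evaluations needed for a small residual, and these bounds do not depend on the dimension. Theorem 3.1 gives no such bound. In $\ell^p$ with $p\ne2$, no method has one.

**Proposition 3.4.** *Let $p\ne2$, $X_1=\ell^p$, $X_2=\mathbb R$ and $T\equiv1$. There is a constant $R_p$ with the following property. For every $N$ there is an operator $A$ of norm one such that, for every method, some linear projection $S$ of norm one satisfies $\Omega\neq\emptyset$, $\|x^\dagger\|\le R_p$ and*

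$$\|x_N-Sx_N\|+|Ax_N-TAx_N|\ge1.$$

*Proof.* Put $h(t)=|t|^{p'-1}\operatorname{sgn}t$ and $c_p=(2^{p'-1}-2)/3\ne0$. Choose $M$ with $2^{p'}(N+2)\le|c_p|M/2$, and let $Ax=M^{-1/p'}\sum_{k\le M}x(k)$. Answer $Sa_n=0$ for $n\le N$, and let $x_N$ be the output. Let $w$ be a vertex of the nonempty polytope

$$\Big\{w\in[-1,2]^M:\ \sum_kw_k=0,\ \ \langle x_N,w\rangle=0,\ \ \langle a_n,w\rangle=0\ (n\le N)\Big\}.$$

All but at most $N+2$ coordinates of $w$ equal $-1$ or $2$. The affine function that agrees with $h$ at $-1$ and $2$ has the value $c_p$ at $0$, and it differs from $h$ by at most $2^{p'}$ on $[-1,2]$. Hence $|\sum_kh(w_k)|\ge|c_p|M/2$. The vector $d=(h(w_k))_{k\le M}$ therefore satisfies

$$|Ad|\ge|c_p|M^{1/p}/2,\qquad\|d\|\le2^{p'-1}M^{1/p}.$$

Since $Jd$ is a positive multiple of $w$, the projection $Sx=\langle x,Jd\rangle d/\|d\|^2$ vanishes at $a_1,\dots,a_N$ and at $x_N$. The only solution is $d/(Ad)$, whose norm is at most $R_p=2^{p'}/|c_p|$. Finally, $\|x_N\|+|Ax_N-1|\ge1$. □

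## 4. Applications

### 4.1. Split problems in sequence spaces

In sequence spaces the auxiliary problem (3.1) can be replaced by a finite search. Let $X_1=\ell^s$ and $X_2=\ell^q$, and fix dense sequences $\{a_i\}$ and $\{b_i\}$. Define $\tilde f_i$ and $\tilde g_i$ like $f_i$ and $g_i$, but with $J$ replaced on $\ell^p$ by

$$J_px=\big(|x(k)|^{p-1}\operatorname{sgn}x(k)\big)_k.$$

Thus $Jx=\|x\|^{2-p}J_px$ for $x\ne0$.

Fix $n$. By Hölder's inequality we can choose $M$ so that deleting the coordinates of $a_i-Sa_i$ and $b_i-Tb_i$ beyond the $M$-th changes $\tilde f_i(x)$ and $\tilde g_i(x)$ by at most $1/(3n)$, for $i\le n$ and $\|x\|\le n$. On this ball the truncated functions are uniformly continuous functions of the numbers $x(k)$ and $\langle x,A^*e_k\rangle$, $k\le M$.

Let $x'$ be obtained from $x$ by deleting the coordinates beyond the $N$-th, where $N\ge M$, and rounding the others towards zero to multiples of $\eta>0$. Then $\|x'\|\le\|x\|$. For $k\le M$ we have $|x(k)-x'(k)|\le\eta$ and

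$$|\langle x-x',A^*e_k\rangle|\le\|A\|\eta N^{1/s}+n\Big(\sum_{j>N}|(A^*e_k)(j)|^{s'}\Big)^{1/s'}.$$

Choosing first $N$ and then $\eta$, we obtain

$$|\tilde f_i(x)-\tilde f_i(x')|\le1/n,\qquad|\tilde g_i(x)-\tilde g_i(x')|\le1/n\qquad(i\le n,\ \|x\|\le n).\tag{4.1}$$

Let $\Gamma_n$ be the finite set of vectors in $(\eta\mathbb Z)^N\subset\ell^s$ of norm at most $n$.

**Theorem 4.1.** *Let $A:\ell^s\to\ell^q$ be bounded and linear, let $S$ and $T$ be as in Theorem 3.1, and let $\Omega\ne\emptyset$. Let $x_n$ have least norm among the points of $\Gamma_n$ at which $\tilde f_i\le1/n$ and $\tilde g_i\le1/n$ for all $i\le n$. Put $x_n=0$ if there is no such point. Then $x_n\to x^\dagger$.*

*Proof.* For $n\ge\|x^\dagger\|$, (2.3) and (4.1) show that $(x^\dagger)'$ is admissible. Hence $\|x_n\|\le\|x^\dagger\|$, which gives (3.3).

Suppose that $f_i(x_n)\ge\varepsilon>0$ along a subsequence. Then $\|x_n-a_i\|$ is bounded above and bounded away from zero along it. So $\tilde f_i(x_n)$ has a positive lower bound there, contrary to $\tilde f_i(x_n)\le1/n$. The same argument applies to $g_i$. Thus (3.2) holds, and the proof of Theorem 3.1 applies. □

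### 4.2. An explicit iteration in Hilbert spaces

Let $X_1$ and $X_2$ be separable Hilbert spaces, fix dense sequences $\{a_i\}$ and $\{b_i\}$, and assume that $\Omega\neq\emptyset$. The functions $f_i$ and $g_i$ are now affine. Each of the sets $C_{2i-1}=\{f_i\le0\}$ and $C_{2i}=\{g_i\le0\}$ is a half-space or the whole space, so the projection $P_j$ onto $C_j$ is explicit. We can therefore replace (3.1) by a parallel Halpern iteration of the kind studied in [5].

**Theorem 4.2.** *In this setting, let $S$ and $T$ be as in Theorem 3.1. Let $m_n\to\infty$, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. For every $x_1\in X_1$, the sequence given by*

$$y_n=x_n+\sum_{j\le m_n}2^{-j}(P_jx_n-x_n),\qquad x_{n+1}=(1-\alpha_n)y_n\tag{4.2}$$

*converges strongly to $x^\dagger$.*

*Proof.* By (2.3) and Lemma 2.5 applied to constant sequences, $\bigcap_jC_j=\Omega$. Put $D_n=\sum_{j\le m_n}2^{-j}\|P_jx_n-x_n\|^2$. Convexity of the squared norm and the projection inequality give

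$$\|y_n-x^\dagger\|^2\le\|x_n-x^\dagger\|^2-D_n,\qquad\|y_n-x_n\|^2\le D_n.$$

By induction, $\|x_n-x^\dagger\|\le\max\{\|x_1-x^\dagger\|,\|x^\dagger\|\}$. By (2.1),

$$\|x_{n+1}-x^\dagger\|^2\le(1-\alpha_n)\|x_n-x^\dagger\|^2+\alpha_n\sigma_n,\qquad\sigma_n=-2\langle x^\dagger,x_{n+1}-x^\dagger\rangle-\frac{1-\alpha_n}{\alpha_n}D_n.$$

Suppose that $\sigma_n\ge\varepsilon>0$ along a subsequence. Then $D_n\to0$ along it, and we may assume that $x_n$ and $x_{n+1}$ converge weakly to the same point $\bar x$. For each $j$ we have $\operatorname{dist}(x_n,C_j)\to0$ along this subsequence, so $\bar x\in\Omega$. This gives $\varepsilon\le-2\langle x^\dagger,\bar x-x^\dagger\rangle\le0$, a contradiction. Lemma 2.6 completes the proof. □

**Remark 4.3.** We close by comparing these results with earlier work.

(1) The hypotheses on the spaces and mappings in [17, Theorem 3.1] imply those of Theorem 3.1, and the limit is the same. The algorithms differ. Outside Hilbert spaces the sets $K_n$ need not be convex, and we make no claim of computational efficiency.

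(2) Minimizing the norm over accumulated outer approximations is the idea of [1, 21]. There the approximations are convex and come from values at the iterates. Here Lemma 2.5 handles nonconvex approximations, and in separable spaces all sample points can be fixed in advance.

(3) Theorem 3.1 covers mappings such as that of Example 1.2, to which [20] does not apply. It also covers split zero problems for $m$-accretive operators, whose resolvents are nonexpansive. If $A$ is compact, $X_2$ may be any uniformly convex and uniformly smooth space.

(4) In $L^p$, $p\ne2$, a fixed point of one nonexpansive mapping can be approximated from its values [15]. By Theorem 3.2(a), adding a known linear equation $Ax=b$ can make this impossible for deterministic methods, even when the mapping is a linear projection. Results for the SCFPP in these spaces therefore need different or additional hypotheses, as in [18, 20], or more information than point values, as in [10].
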